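# Overfitting Measures Invariance: A Short Proof of the One-Shot Averaging Theorem via Training Risk

Claude

*Autonomous unpublished manuscript*

## Abstract

In federated learning, clients with data from different domains can fit one model jointly, or fit separate models and average them once. Bai and Inouye (2026) showed, in a linear structural equation model, that one-shot averaging has a larger ratio of invariant to spurious weight than the joint fit and lies closer to the invariant predictor. Their proof computes both estimators in closed form and compares them through the harmonic–arithmetic mean inequality. We give a proof that needs neither step. By orthogonality of the residual, every least-squares fit in this model equals the invariant predictor plus a fixed vector times its own training risk. The theorem then follows because separate fits have lower average training risk than a shared fit. The argument is self-contained and gives both strict inequalities, for arbitrary positive client weights.

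## 1 Introduction

In federated learning (FL), the data of different clients often come from different domains. A server may train on the pooled data by empirical risk minimization (ERM). It may instead let each client train alone and average the resulting parameters, which is called one-shot averaging (OSA). For domain generalization (DG), the preferred model relies on causes of the target rather than on features that are only spuriously related to it.

The main theorem of Bai and Inouye (2026, Theorem 3.3) says that, in a linear model, OSA is the better method by this standard. Their proof solves a coupled system of normal equations, writes both estimators as rational functions of the noise variances, and compares these functions. This leaves a natural question: *Can the two estimators be compared without computing either one?*

They can, if each fit is described by its training risk rather than by its noise variances. The coefficients are affine in the training risk, so averaging models amounts to averaging risks. This note makes three contributions:

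1. We reprove the theorem in full, using only orthogonality of the least-squares residual and the definition of a minimizer.
2. We make explicit the non-degeneracy conditions that the theorem requires, and observe that our proof also covers unequal client weights and anisotropic noise.
3. We determine exactly when OSA has lower test risk than ERM, which corrects a corollary stated alongside the original theorem.

## 2 Background

We write $[K]=\{1,\dots,K\}$, use $\|\cdot\|$ for the Euclidean norm, and let $[\boldsymbol u,\boldsymbol v]$ denote the concatenation of two vectors.

### 2.1 Population least squares

Let $(\boldsymbol x,y)$ have finite second moments. The risk of a coefficient vector $\boldsymbol\alpha$ is $\mathcal L(\boldsymbol\alpha)=\mathbb E[(y-\boldsymbol x^\top\boldsymbol\alpha)^2]$. Its minimum $R$, the *training risk*, is attained by projecting $y$ orthogonally onto the span of the coordinates of $\boldsymbol x$. The residual $e=y-\boldsymbol x^\top\widehat{\boldsymbol\alpha}$ of any minimizer $\widehat{\boldsymbol\alpha}$ therefore satisfies

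$$
\mathbb E[e\boldsymbol x]=\boldsymbol 0,\qquad\text{and hence}\qquad \mathbb E[ey]=\mathbb E[e^2]=R. \tag{1}
$$

### 2.2 Pooled training and one-shot averaging

There are $K$ clients, and client $k$ holds domain $k$. This is the domain separation assumption of Bai and Inouye. Client $k$ has risk $\mathcal L_k$, minimizer $\widehat{\boldsymbol\alpha}^{(k)}$ and training risk $R_k$. Given weights $p(k)>0$ that sum to one, define

$$
\widehat{\boldsymbol\alpha}^{\rm ERM}\in\arg\min_{\boldsymbol\alpha}\sum_{k=1}^K p(k)\mathcal L_k(\boldsymbol\alpha),
\qquad
\widehat{\boldsymbol\alpha}^{\rm OSA}=\sum_{k=1}^K p(k)\,\widehat{\boldsymbol\alpha}^{(k)}. \tag{2}
$$

Let $R^{\rm ERM}$ be the minimum value of the pooled objective, and let $\bar R=\sum_k p(k)R_k$ be the average local training risk. The original theorem is the case $p(k)=1/K$.

## 3 Reading spurious weight from the training risk

We first show the idea in a scalar example, and then state the general result.

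**Motivating observation: the spurious coefficient equals the training risk.** Following Arjovsky et al. (2019, Example 1), let $y=x_{\mathcal I}+\xi_2$ and $x_{\mathcal S}=y+\xi_3$. Here $x_{\mathcal I},\xi_2,\xi_3$ are independent and centered, with variances $1,\sigma_2^2,1$. Two equally weighted clients with $\sigma_2^2=1$ and $\sigma_2^2=3$ give Table 1.

Table 1: The last two columns agree in every row.

| | Invariant coefficient | Spurious coefficient | Training risk |
|---|---|---|---|
| Client 1 | $1/2$ | $1/2$ | $1/2$ |
| Client 2 | $1/4$ | $3/4$ | $3/4$ |
| Mean of the client rows (OSA) | $3/8$ | $5/8$ | $\bar R=5/8$ |
| Pooled fit (ERM) | $1/3$ | $2/3$ | $R^{\rm ERM}=2/3$ |

One shared model cannot fit both clients as well as their own models do. It has the larger training risk, and so it has the larger spurious coefficient.

**Theoretical analysis in the general linear model.** Bai and Inouye consider

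$$
\boldsymbol x_{\mathcal I}=\boldsymbol\xi_1,\qquad
y=\boldsymbol x_{\mathcal I}^\top\boldsymbol\alpha_{\mathcal I}+\xi_2,\qquad
\boldsymbol x_{\mathcal S}=y\,\boldsymbol\alpha_{\mathcal S}+\boldsymbol\xi_3, \tag{3}
$$

where $\boldsymbol\alpha_{\mathcal I}$ and $\boldsymbol\alpha_{\mathcal S}$ are the same in every domain. The features $\boldsymbol x=[\boldsymbol x_{\mathcal I},\boldsymbol x_{\mathcal S}]$ consist of an invariant block and a spurious block. The invariant predictor is $\boldsymbol\alpha^*=[\boldsymbol\alpha_{\mathcal I},\boldsymbol 0]$.

**Assumption 3.1** (Exogenous noises)**.** In domain $k$, the noises $\boldsymbol\xi_1,\xi_2,\boldsymbol\xi_3$ are centered and mutually uncorrelated, with finite covariances $\sigma_1^2(k)I$, $\sigma_2^2(k)$ and $\sigma_3^2I$. The last does not depend on $k$.

**Assumption 3.2** (Non-degeneracy)**.** The vectors $\boldsymbol\alpha_{\mathcal I}$ and $\boldsymbol\alpha_{\mathcal S}$ are nonzero, the variances $\sigma_1^2(k)$ and $\sigma_3^2$ are positive, and the $\sigma_2^2(k)$, $k\in[K]$, are not all equal.

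**Theorem 3.3** (Bai and Inouye, 2026)**.** *In model (3), under Assumptions 3.1 and 3.2,*

$$
\frac{\|\widehat{\boldsymbol\alpha}^{\rm ERM}_{\mathcal I}\|}{\|\widehat{\boldsymbol\alpha}^{\rm ERM}_{\mathcal S}\|}
<
\frac{\|\widehat{\boldsymbol\alpha}^{\rm OSA}_{\mathcal I}\|}{\|\widehat{\boldsymbol\alpha}^{\rm OSA}_{\mathcal S}\|}
\qquad\text{and}\qquad
\|\widehat{\boldsymbol\alpha}^{\rm ERM}-\boldsymbol\alpha^*\|>\|\widehat{\boldsymbol\alpha}^{\rm OSA}-\boldsymbol\alpha^*\|. \tag{4}
$$

*Remark* 3.4 (Comparison with the original hypotheses)**.** The original statement leaves some conditions to its proof. That proof takes the noises to be independent and the $\sigma_2(k)$ to be distinct, cancels $\sigma_1^2$, and divides by $\sigma_3^2$ and $\|\boldsymbol\alpha_{\mathcal S}\|$. No part of Assumption 3.2 can be dropped:

- If $\boldsymbol\alpha_{\mathcal I}=\boldsymbol 0$, both ratios in (4) are zero.
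- If $\boldsymbol\alpha_{\mathcal S}=\boldsymbol 0$, or if all $\sigma_2^2(k)$ agree, the two estimators coincide.
- If $\sigma_3^2=0$, the spurious feature is scalar and all $\sigma_2^2(k)>0$, both estimators equal $[\boldsymbol 0,1/\alpha_{\mathcal S}]$.
- If $\sigma_1^2(k)=0$, the invariant coefficients of client $k$ are arbitrary, so OSA is not determined.

**Corollary 3.5.** *In the setting of Theorem 3.3, let a test domain satisfy (3) and Assumption 3.1, with $\sigma_1^2>0$ and the same $\sigma_3^2$. Let $R_{\rm test}$ be its minimal risk. Then*

$$
\mathcal L_{\rm test}(\widehat{\boldsymbol\alpha}^{\rm OSA})<\mathcal L_{\rm test}(\widehat{\boldsymbol\alpha}^{\rm ERM})
\quad\Longleftrightarrow\quad
R_{\rm test}<\tfrac12\big(\bar R+R^{\rm ERM}\big).
$$

Appendix A proves the theorem and Appendix B proves the corollary. The idea is that all fits lie on one ray starting at $\boldsymbol\alpha^*$, and the position of each fit on the ray is its training risk. OSA sits at $\bar R$, while ERM sits further out, at $R^{\rm ERM}>\bar R$.

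## 4 Related work

### 4.1 The original proof

The only earlier proof we know is that of Bai and Inouye (2026, Appendix A, equations (13)–(36)). It solves the normal equations and obtains closed forms for ERM and OSA. It then compares the invariant blocks by the harmonic–arithmetic mean inequality, transfers this comparison to the spurious blocks, and uses a further weighted-mean inequality for the ratio. The last step can be removed, but the closed forms and the mean inequality remain the core of that argument.

Like them, we start from first-order optimality and treat the pooled distribution as another instance of the model. However, we leave the training risk as an unknown and never solve for it. Our inequality $R^{\rm ERM}>\bar R$ would become their mean inequality if both sides were evaluated. Left unevaluated, it follows from what it means to minimize.

### 4.2 Regression in linear structural equation models

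The scalar model and its regression coefficients are due to Arjovsky et al. (2019). Fan et al. (2024, Section 4.1) study the bias of pooled least squares in more general multi-environment models.

The identity in our Lemma A.1 is implicit in known formulas. If $\Theta$ is the inverse covariance matrix of $(\boldsymbol x,y)$, then classically $\widehat\alpha_j=-R\,\Theta_{yj}$, and Loh and Bühlmann (2014, Lemma 1) give the entries of $\Theta$ for linear structural equation models. We prove the lemma directly and use neither result. Comparing the minimum of an average with the average of minima is the standard argument for concavity of the Bayes risk (see DeGroot, 1962). Our contribution is the observation that these two elementary ideas together yield Theorem 3.3.

## 5 Conclusion and discussion

In model (3), the distance of a least-squares fit from the invariant predictor is proportional to its training risk. The distance gained by OSA over ERM is therefore a fixed multiple of $R^{\rm ERM}-\bar R$, the training risk saved by letting each client fit its own domain. This gives a literal meaning to the "local overfitting" intuition of Bai and Inouye. Like their theorem, our result concerns population risks and the two extreme communication schedules. By Corollary 3.5, the gain in invariance lowers the test risk only when the target in the test domain is not too noisy.

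# Appendix

## A Proof of Theorem 3.3

Write $\boldsymbol a=\boldsymbol\alpha_{\mathcal I}$, $\boldsymbol b=\boldsymbol\alpha_{\mathcal S}$ and $\boldsymbol w=\boldsymbol b/\sigma_3^2$. Define

$$
s(r)=1-r\,\boldsymbol b^\top\boldsymbol w,\qquad \boldsymbol\beta(r)=[\,s(r)\boldsymbol a,\ r\boldsymbol w\,].
$$

The map $\boldsymbol\beta$ is affine, is the same for all domains, and has $\boldsymbol\beta(0)=\boldsymbol\alpha^*$.

**Lemma A.1.** *Suppose a distribution satisfies (3) and Assumption 3.1 with $\sigma_1^2,\sigma_3^2>0$, and let $R$ be its minimal risk. Then $\boldsymbol\beta(R)$ is its only risk minimizer. Moreover, $s(R)>0$ and $\sigma_2^2=R/s(R)$.*

*Proof.* Let $[\boldsymbol u,\boldsymbol v]$ be any minimizer and put $s=1-\boldsymbol b^\top\boldsymbol v$. By (3), its residual is

$$
e=(s\boldsymbol a-\boldsymbol u)^\top\boldsymbol\xi_1+s\,\xi_2-\boldsymbol v^\top\boldsymbol\xi_3. \tag{5}
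$$

Correlate $e$ with each noise, using (5) on the left, and (3) and (1) on the right:

$$
\begin{aligned}
\sigma_1^2(s\boldsymbol a-\boldsymbol u)&=\mathbb E[e\boldsymbol\xi_1]=\mathbb E[e\,\boldsymbol x_{\mathcal I}]=\boldsymbol 0,\\
\sigma_2^2\,s&=\mathbb E[e\xi_2]=\mathbb E[e\,(y-\boldsymbol x_{\mathcal I}^\top\boldsymbol a)]=R,\\
-\sigma_3^2\,\boldsymbol v&=\mathbb E[e\boldsymbol\xi_3]=\mathbb E[e\,(\boldsymbol x_{\mathcal S}-y\boldsymbol b)]=-R\,\boldsymbol b.
\end{aligned} \tag{6}
$$

The third line says $\boldsymbol v=R\boldsymbol w$, so $s=s(R)$. The first says $\boldsymbol u=s\boldsymbol a$. If $s\le0$, the second line and $R\ge 0$ would force $R=0$, and then $s=s(0)=1$, a contradiction. Hence $s>0$ and $\sigma_2^2=R/s$. $\square$

*Proof of Theorem 3.3.* The pooled objective is the risk under the mixture of the domains with weights $p(k)$. Moments average under mixing, so this mixture also satisfies the hypotheses of Lemma A.1, with the same $\boldsymbol a$, $\boldsymbol b$ and $\sigma_3^2$. Since $\boldsymbol\beta$ is affine,

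$$
\widehat{\boldsymbol\alpha}^{\rm ERM}=\boldsymbol\beta(R^{\rm ERM}),\qquad
\widehat{\boldsymbol\alpha}^{\rm OSA}=\sum_k p(k)\boldsymbol\beta(R_k)=\boldsymbol\beta(\bar R). \tag{7}
$$

The values $\sigma_2^2(k)=R_k/s(R_k)$ are not all equal, so neither are the $R_k\ge0$. Thus $\bar R>0$, and the unique local minimizers $\boldsymbol\beta(R_k)$ are not all the same. In particular, $\widehat{\boldsymbol\alpha}^{\rm ERM}$ fails to minimize at least one $\mathcal L_k$, and

$$
R^{\rm ERM}=\sum_k p(k)\mathcal L_k(\widehat{\boldsymbol\alpha}^{\rm ERM})>\sum_k p(k)R_k=\bar R. \tag{8}
$$

For $0<r\le R^{\rm ERM}$ we have $s(r)\ge s(R^{\rm ERM})>0$, so

$$
\frac{\|\boldsymbol\beta(r)_{\mathcal I}\|}{\|\boldsymbol\beta(r)_{\mathcal S}\|}=\Big(\frac1r-\boldsymbol b^\top\boldsymbol w\Big)\frac{\|\boldsymbol a\|}{\|\boldsymbol w\|},
\qquad
\|\boldsymbol\beta(r)-\boldsymbol\alpha^*\|=r\,\|\boldsymbol\beta(1)-\boldsymbol\alpha^*\|.
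$$

As $\boldsymbol a$ and $\boldsymbol w$ are nonzero, the first quantity strictly decreases in $r$ and the second strictly increases. With (7) and (8), this gives both inequalities in (4). $\square$

*Remark* A.2 (Anisotropic noise)**.** The same proof works when $\boldsymbol\xi_1$ has any positive definite covariance $\Sigma_1(k)$ and $\boldsymbol\xi_3$ has any common positive definite covariance $\Sigma_3$. Replace $\sigma_1^2$ and $\sigma_3^2$ in (6) by these matrices, and take $\boldsymbol w=\Sigma_3^{-1}\boldsymbol b$.

## B Proof of Corollary 3.5

*Proof.* Expansion (5) holds for every coefficient vector. With $\sigma_2^2$ denoting the test variance, it gives

$$
\mathcal L_{\rm test}(\boldsymbol\beta(r))=\sigma_2^2\,s(r)^2+\sigma_3^2\|\boldsymbol w\|^2r^2 .
$$

This is a strictly convex quadratic in $r$, and by Lemma A.1 its minimum is at $r=R_{\rm test}$. By (7), OSA has strictly lower test risk exactly when $|\bar R-R_{\rm test}|<|R^{\rm ERM}-R_{\rm test}|$. By (8), this is the stated condition. $\square$

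Corollary 3.5 of Bai and Inouye (2026) asserts that OSA has lower test risk with no such condition, and in that form it does not hold. For the clients of Table 1 and an unseen domain with $\sigma_2^2=2$, the test risk of $\boldsymbol\beta(r)$ is $2(1-r)^2+r^2$. This equals $2/3$ for ERM and $43/64>2/3$ for OSA. The expansion leading to their equation (45) omits the cross term

$$
2\,\mathbb E\big[\xi_2\,\boldsymbol x^\top(\boldsymbol\alpha^*-\widehat{\boldsymbol\alpha})\big]=-2\sigma_2^2\,\boldsymbol b^\top\widehat{\boldsymbol\alpha}_{\mathcal S}.
$$

Theorem 3.3 does not depend on that step.
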